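# A Primal Proof of the Cores–Tapia Local Convergence Theorem for the SQP Newton Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the convergence theorem of Cores and Tapia for the SQP-Newton method in equality constrained optimization. The theorem assumes Hessians that are Lipschitz at the solution, linearly independent constraint gradients and second-order sufficiency. It states that the method with multiplier estimate $U(x)+Ch(x)$ is locally and q-quadratically convergent in $x$, provided that $U(x)-\lambda_*=O(\|x-x_*\|)$ and the penalty matrix $C$ is locally bounded.

The proof compares the new iterate with the projection of the solution onto the linearized constraints. The convexity inequality that makes the subproblem solvable then also gives the rate. The proof does not use the multiplier of the subproblem, the inverse of the saddle-point matrix, or any convergence theorem for Newton's method.

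**Keywords:** Successive quadratic programming, multiplier estimate, primal convergence rate, quasi-optimality.

**Abbreviated Title:** A primal proof for SQP.

**AMS(MOS) subject classifications:** 65K05, 49M37, 90C55

## 1 Introduction

This note concerns the local behavior of the successive quadratic programming Newton method (SQP-Newton method) for equality constrained problems. Each iteration minimizes a quadratic model of the Lagrangian over the linearized constraints, and the Hessian of the model depends on a multiplier estimate. Cores and Tapia [4] add a penalty term to this estimate in order to improve the reduced Hessian. Their main result, Theorem 7.1 of [4], says that under the standard assumptions a bounded penalty parameter preserves local q-quadratic convergence in $x$. Their proof treats the iteration as a perturbation of Newton's method for an augmented Lagrangian.

Rates in $x$ alone were studied earlier by Tapia [9] and Goodman [7]; see also Chapter 14 of Bonnans, Gilbert, Lemaréchal and Sagastizábal [1]. Fernández, Izmailov and Solodov [5] obtain primal rates from error bounds. Such rates do not follow automatically from rates for the primal-dual pair, as Wu, Wang and Hu [10] recently showed for stabilized SQP. The simplest earlier argument we know that yields the Cores–Tapia theorem is the one in Section 12.4 of Fletcher [6]. It derives a linear system for the new primal and dual errors together, and then bounds the inverse of the saddle-point matrix of that system.

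Our objective is to remove the dual part of that argument. We show that, under the smoothness and second-order assumptions, the error of the new iterate is at most a constant times the error of *any* point satisfying the linearized constraints, plus a quadratic term. It then suffices to exhibit one good point.

The device is borrowed. It underlies the lemmas of Céa and Strang for finite elements (see Ciarlet [3]), and it is close to the use of quadratic growth in the stability theory of minimizers (see Section 4.4 of Bonnans and Shapiro [2]). Splitting into normal and tangential components is also standard in SQP; see, for example, Schiela and Ortiz [8]. Our contribution is only the resulting proof.

Section 2 fixes the assumptions and the iteration. Section 3 contains the proof, which relies on none of the works cited above. Section 4 compares it with the earlier proofs and states the limits of the simplification.

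## 2 Preliminaries

Let $f:\mathbb R^n\to\mathbb R$ and $h:\mathbb R^n\to\mathbb R^m$, with $m<n$. The problem is

$$
\text{minimize } f(x)\quad\text{subject to } h(x)=0, \tag{1}
$$

and its Lagrangian is $\ell(x,\lambda)=f(x)+h(x)^T\lambda$. Fix a local solution $x_*$ with multiplier $\lambda_*$, so that $h(x_*)=0$ and $\nabla_x\ell(x_*,\lambda_*)=0$. For a current point $x$ we write

$$
e=x-x_*,\qquad A=\nabla h(x)^T,\qquad A_*=\nabla h(x_*)^T,\qquad W_*=\nabla_x^2\ell(x_*,\lambda_*).
$$

We use the Euclidean norm and the induced matrix norm. Every $O(\cdot)$ holds with a fixed constant for all $x$ in some neighborhood of $x_*$. The assumptions are those of [4]:

**(A1)** The functions $f,h_1,\dots,h_m$ are $C^2$ on an open convex neighborhood of $x_*$, and their Hessians at $x$ differ from their Hessians at $x_*$ by $O(\|e\|)$.

**(A2)** The rows of $A_*$ are linearly independent.

**(A3)** If $A_*z=0$ and $z\ne0$, then $z^TW_*z>0$.

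Given a multiplier formula $U$ and a penalty choice function $c$, both with values in $\mathbb R^m$, put

$$
\hat\lambda=U(x)+Ch(x),\qquad C=\operatorname{diag}(c(x)),\qquad W=\nabla_x^2\ell(x,\hat\lambda). \tag{2}
$$

The next SQP-Newton iterate $x_+$ is the point $y$ that minimizes

$$
\nabla_x\ell(x,U(x))^T(y-x)+\tfrac12(y-x)^TW(y-x) \tag{3}
$$

over the affine set

$$
S(x)=\{y:\ h(x)+A(y-x)=0\}.
$$

In [4] the step $\Delta x=x_+-x$ is computed from

$$
\begin{pmatrix}W&A^T\\A&0\end{pmatrix}
\begin{pmatrix}\Delta x\\\Delta\lambda\end{pmatrix}
=-\begin{pmatrix}\nabla_x\ell(x,U(x))\\h(x)\end{pmatrix}. \tag{4}
$$

This system says that $x+\Delta x$ is a *stationary point* of (3) on $S(x)$: it lies in $S(x)$, and the gradient there is orthogonal to the null space of $A$. We will see that, for $x$ near $x_*$, the minimizer is the only stationary point. The proof therefore covers both descriptions of the method.

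On $S(x)$ the vector $A(y-x)$ is constant. Hence replacing $U(x)$ by $\lambda_*$ in the linear term of (3) changes the objective on $S(x)$ only by a constant. For the analysis we may thus write the subproblem as

$$
\underset{y\in S(x)}{\text{minimize}}\quad q(y)=\nabla_x\ell(x,\lambda_*)^T(y-x)+\tfrac12(y-x)^TW(y-x). \tag{5}
$$

## 3 Local and q-Quadratic Convergence

We first make the conclusion precise.

**Definition.** *The method is locally and q-quadratically convergent to $x_*$ if there are $\delta,M>0$ such that, whenever $\|x_0-x_*\|\le\delta$, the iterates are well defined, converge to $x_*$, and satisfy $\|x_{k+1}-x_*\|\le M\|x_k-x_*\|^2$ for all $k\ge0$.*

The only condition on the penalty parameter is, as in [4]:

**(A4)** The function $c$ is bounded on some neighborhood of $x_*$.

The following lemma compares $x_+$ with an arbitrary point of $S(x)$. It needs neither (A2) nor the particular form (2) of $W$.

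**Lemma 3.1 (Comparison Lemma).** *Assume (A1) and (A3). In (5), let $W=W(x)$ be symmetric with $W=W_*+O(\|e\|)$. Then there is a constant $K$ such that, for all $x$ near $x_*$ with $S(x)\neq\emptyset$, problem (5) has exactly one stationary point $x_+$. This point is the unique minimizer, and*

$$
\|x_+-x_*\|\le K\left(\|y-x_*\|+\|e\|^2\right)\qquad\text{for every } y\in S(x). \tag{6}
$$

**Proof.** There is $\sigma>0$ such that, for all $x$ near $x_*$,

$$
z^TWz\ge\sigma\|z\|^2\qquad\text{whenever } Az=0. \tag{7}
$$

Otherwise there would be points $x_j\to x_*$ and unit vectors $z_j$ with $\nabla h(x_j)^Tz_j=0$ and $z_j^TW(x_j)z_j<1/j$, and a limit point of the $z_j$ would contradict (A3). So $q$ is a strongly convex quadratic on $S(x)$. It has exactly one stationary point $x_+$ there, which is its minimizer.

Let $y\in S(x)$ and $z=x_+-y$. Then $Az=0$, so $z^T\nabla q(x_+)=0$, and

$$
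\sigma\|z\|^2\le z^TWz=z^T\big(\nabla q(x_+)-\nabla q(y)\big)\le\|z\|\,\|\nabla q(y)\|. \tag{8}
$$

Thus $\|x_+-x_*\|\le\|y-x_*\|+\|\nabla q(y)\|/\sigma$. Finally, $\nabla q(y)=W(y-x_*)+\nabla q(x_*)$, where $W$ is bounded and

$$
\nabla q(x_*)=\nabla_x\ell(x,\lambda_*)-We=\int_0^1\big[\nabla_x^2\ell(x_*+te,\lambda_*)-W\big]e\,dt=O(\|e\|^2),
$$

because both matrices in the bracket are $W_*+O(\|e\|)$. This gives (6). $\square$

Theorem 7.1 of [4] now follows by taking $y$ to be the projection of $x_*$ onto $S(x)$.

**Theorem 3.1 (Cores and Tapia).** *Suppose that (A1)–(A4) hold and that*

$$
\|U(x)-\lambda_*\|=O(\|x-x_*\|). \tag{9}
$$

*Then the SQP-Newton method with the multiplier estimate (2) is locally and q-quadratically convergent to $x_*$.*

**Proof.** Since $h(x)=O(\|e\|)$, conditions (A4) and (9) give $\hat\lambda=\lambda_*+O(\|e\|)$. By (A1),

$$
W=\nabla^2f(x)+\sum_{i=1}^m\hat\lambda_i\nabla^2h_i(x)=W_*+O(\|e\|),
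$$

so Lemma 3.1 applies. By (A2) and continuity, $(AA^T)^{-1}$ exists and is bounded near $x_*$. Put

$$
y=x_*+A^T(AA^T)^{-1}\big(Ae-h(x)\big). \tag{10}
$$

Then $A(y-x)=-h(x)$, so $y\in S(x)$. Since $h$ is $C^2$, Taylor's formula gives $0=h(x_*)=h(x)-Ae+O(\|e\|^2)$, and therefore $y-x_*=O(\|e\|^2)$. By (6) there are $\delta,M>0$ such that $x_+$ is well defined and

$$
\|x_+-x_*\|\le M\|x-x_*\|^2\qquad\text{whenever }\|x-x_*\|\le\delta.
$$

Decrease $\delta$ so that $M\delta\le\frac12$. Each step then at least halves the error, so the iterates stay in this ball and converge to $x_*$. $\square$

**Corollary 3.1.** *Under (A1)–(A4), the conclusion of Theorem 3.1 holds for the least-squares formula and for the Miele–Cragg–Levy formula,*

$$
U_{LS}(x)=-(AA^T)^{-1}A\nabla f(x),\qquad U_{MCL}(x)=U_{LS}(x)+(AA^T)^{-1}h(x).
$$

**Proof.** Both functions are $C^1$ near $x_*$. Both equal $\lambda_*$ at $x_*$, because $\nabla f(x_*)=-A_*^T\lambda_*$ and $h(x_*)=0$. Hence both satisfy (9). $\square$

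The constants depend on $c$ only through the bound in (A4) and the neighborhood on which it holds. The penalty vector may therefore be chosen afresh at each iteration, subject to a fixed bound such as the one imposed in equation (71) of [4]. Whether a particular rule satisfies (A4) without such a safeguard is a separate question, which we do not consider.

## 4 Comparison with Earlier Proofs

All three proofs use Taylor's formula and the same closing induction. Table 1 lists where they differ.

| | Cores and Tapia [4] | Fletcher [6] | Section 3 |
|---|---|---|---|
| Auxiliary Newton iteration and perturbation lemma | yes | no | no |
| Error of the subproblem's multiplier estimated | yes | yes | no |
| Matrices inverted | augmented Hessian and a Schur complement | the matrix in (4) | $AA^T$ |
| Comparison point | no | no | yes, (10) |

Table 1: Ingredients of the three proofs.

Relative to [4], the augmented Lagrangian and both preparatory lemmas (Lemmas 7.1 and 7.2 there) are no longer needed.

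Relative to Fletcher's argument, three steps disappear: showing that the saddle-point matrix is nonsingular at the solution, bounding its inverse nearby, and deriving the coupled primal-dual error equation. They are replaced by (8) and (10). Inequality (7) adds essentially no work, because (5) has a unique minimizer only if $W$ is positive definite on the null space of $A$. Any proof that the quadratic programs are well posed must establish this positivity. Nor is the saddle-point inverse concealed in Lemma 3.1: the lemma remains valid when a constraint is listed twice, in which case the matrix in (4) is singular at every $x$.

One can also deduce the theorem by noting that $x_+$ is the primal part of a Newton step for the optimality system, taken from $(x,\hat\lambda)$. That deduction leaves the work to the convergence theorem for Newton's method. Written out in full, it requires the same three steps.

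The gain over Fletcher's argument is modest compared with the gain over [4]. If the method is defined by (4) alone, with no claim that the step solves the quadratic program, then Fletcher's argument can omit (7) and the two proofs have about the same length. In that setting the advantage of the present proof is only that it stays in the primal space.
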